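# Freezing in Random Threshold Networks: Doubly Exponential Time Scales and a Lemniscate Scaling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Threshold Networks and Random Boolean Networks have the same critical exponents for the Hamming distance. We prove that they freeze differently. We consider quenched networks with random input signs, in-degrees of bounded fourth moment and a random initial state, and take the limit of infinite size before that of long times.

For the threshold network with Poissonian in-degree, weights $\pm1$ and zero threshold, the non-frozen fraction grows like $(K-K_c)^{1/2}$. A typical non-frozen site waits a time $\exp\exp\Theta((K-K_c)^{-1/4})$ before it flips. The limit law of the rescaled double logarithm of this time is given by the square of the lemniscate sine. At $K_c$, the fraction of sites that still flip after time $t$ decays like $(\log\log t)^2/t$.

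These results follow from a classification of the non-degenerate transitions into three types. Kauffman's linear behavior occurs when the critical rules have XOR as a two-input restriction. Without XOR one finds either the lemniscate law or a jump of the non-frozen fraction, according to the sign of one coefficient.

## 1. Introduction

Networks of interacting binary elements are among the simplest models of gene regulation and neural activity. In Kauffman's Random Boolean Networks (RBN) [1], the transition from order to chaos can be detected in two ways. One can follow the Hamming distance between two trajectories, as in the annealed approximation of Derrida and Pomeau [2]. Or one can watch a single trajectory and ask which sites freeze and how active the others are [3,4]. The second question belongs to the quenched network, since freezing requires that a site keep its rule. In Kauffman's model both order parameters vanish linearly at the transition.

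For Random Threshold Networks (RTN), Rohlf and Bornholdt [5] located the damage transition at $K_c=1.849$. They also observed effects beyond the annealed approximation, in particular a pronounced maximum of the correlations between active sites near $K_c$.

The frozen core has since been studied by propagating constants through the network [6–8]. Mihaljev and Drossel [8] noticed that the quadratic term of this process vanishes for effectively canalyzing rules, which include threshold rules. Building on [7], they argued that self-freezing loops restore the usual finite-size exponents. Nahum and Roy [9] recently developed a theory of the damage transition for any fixed number of replicas. These works do not determine the time scales on which the active sites of a nearly critical RTN flip. That problem involves a number of replicas that diverges at the transition.

In this paper we solve it for sign-symmetric rule ensembles whose in-degree has bounded fourth moment, with $N\to\infty$ taken first. Let $q_T$ be the fraction of sites that flip during $T$ steps after the transient. For the RTN of [5] we prove that

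$$q_T\sim U\,\mathrm{sl}^2\big(\min\{\omega\log\log T,\ 1.311\ldots\}\big),$$

$$U\approx1.362\,(K-K_c)^{1/2},\qquad \omega\approx0.316\,(K-K_c)^{1/4},$$

as $K\downarrow K_c$ and $T\to\infty$ at any relative rate. Here $\mathrm{sl}$ is the lemniscate sine. Theorem 1 shows that this law is universal and identifies the two other non-degenerate possibilities. Theorem 2 gives the freezing law at criticality.

The mechanism is that an AND gate multiplies two small flipping probabilities. This connects the problem to the random AND/OR trees of Pemantle and Ward [10] and to Pemantle's min-plus tree, whose critical limit law was found by Auffinger and Cable [11] (see also Morfe [12]). The constant $\pi^2/6$ and the use of upper and lower comparison functions already occur in [11]. The description of time-averaged spins by a recursion on the input tree goes back to [3]. The proofs below are self-contained.

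## 2. Random Threshold Networks and symmetric rule ensembles

Each of $N$ sites carries a spin $\sigma_i=\pm1$. It independently draws a rule $f_i:\{\pm1\}^k\to\{\pm1\}$ from a law $\rho$, and chooses $k$ input sites uniformly at random. Rules and inputs are then kept fixed. The initial state is uniformly random, and all sites are updated in parallel.

Throughout, $\mathbb Ek^4<\infty$ and $\rho$ is *symmetric*, that is, unchanged when any one argument of the rule is negated. Kauffman's ensembles are symmetric. So is the RTN, in which $k$ is Poissonian with mean $K$ and

$$f(x)=\mathrm{sgn}\Big(\sum_{j=1}^k c_jx_j-h\Big),\qquad \mathrm{sgn}(0)=+1. \tag{1}$$

The weights $c_j=\pm1$ are independent and uniform, and $h$ is an integer. The model of [5] has $h=0$.

To *restrict* a rule to some of its inputs means to fix the others at independent uniform values. A function of two variables is constant, depends on just one variable, is of AND type (it takes one of its values exactly once), or is of XOR type. We define:

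- $\lambda$, the expected number of single inputs with a non-constant restriction. This is $\langle p_s\rangle\bar K$ in [5].
- $\kappa$ and $\chi$, the expected numbers of pairs of inputs whose restriction is of AND type and of XOR type.
- $g(u)$, the probability of a non-constant restriction when each input is left free with probability $u$.
- $Y(y)$, the probability that the output changes when each coordinate of a uniform input is reversed with probability $y$.

Inspecting the four types of two-variable functions gives

$$g(u)=\lambda u-\chi u^2+bu^3+O(u^4),\qquad Y(y)=\lambda y-(\kappa/2+2\chi)y^2+O(y^3), \tag{2}$$

which defines $b$. The error constants depend only on $\mathbb Ek^4$, because the $j$-th derivatives are bounded by $2^j\mathbb Ek^j$. Threshold rules are monotone in each argument, so they have $\chi=0$.

An *approach to criticality* is a family of ensembles with $\lambda=1+\varepsilon$, $\varepsilon\downarrow0$, in which $\mathbb Ek^4$ is bounded and the probability of each rule converges. Then $\kappa,\chi,b$ converge, and $g$ converges uniformly to a function $g_0$.

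## 3. Flipping statistics on the input tree

Any fixed number of input layers above two random sites converges in law to two independent Galton–Watson trees. Hence the fraction of sites that are not constant at times $t,\dots,t+T-1$ converges in probability as $N\to\infty$. Its limit $A(t,T)$ is the probability of the same event at the root $o$ of the tree. We write $A(t,\infty)$ for the increasing limit in $T$.

Attach an independent uniform sign $\tau_v$ to each vertex, and let the parent of $v$ read $\xi_v=\tau_v\sigma_v$ in place of $\sigma_v$. By symmetry this does not change the model. Let $p_t$ be the probability that $\xi_o(t)=1$, given all rules and signs. Since $\xi_o(t)$ uses only the initial spins at depth $t$, the values at different times are conditionally independent. Thus

$$A(t,T)=1-\mathbb E\Big[\prod_{s=t}^{t+T-1}p_s+\prod_{s=t}^{t+T-1}(1-p_s)\Big]. \tag{3}$$

Let $\mathcal F_t$ be generated by the rules and signs at depths less than $t$. Given $\mathcal F_t$, and for $s\ge t$, the values $\xi_v(s-t)$ at depth $t$ are independent and uniform. Therefore $\mathbb P(\xi_o(s)=1\mid\mathcal F_t)=p_t$. So $p_t$ is a bounded martingale and has an almost sure limit $p$. Put

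$$q_r(t)=1-\mathbb E[p_t^r+(1-p_t)^r],\qquad q_r=\lim_{t\to\infty}q_r(t).$$

By (3), $A(t,T)\to q_T$ as $t\to\infty$. The *non-frozen fraction* is $q_\infty=\lim_Tq_T=\mathbb P(0<p<1)$.

The normalized Hamming distance of two independently started trajectories is $y(t)=q_2(t)$. It satisfies $y(0)=1/2$ and $y(t+1)=Y(y(t))$. We write $y=q_2$. The Fourier formula

$$Y(y)=\tfrac12\,\mathbb E\sum_I\hat f(I)^2\big(1-(1-2y)^{|I|}\big)$$

shows that $Y$ is increasing and strictly concave on $[0,1/2]$ when $\kappa+\chi>0$. In that case $y(t)$ is non-increasing, and $y>0$ exactly when $\lambda>1$. If $\kappa+\chi$ stays bounded away from zero, (2) gives

$$y\sim\frac{\varepsilon}{\kappa/2+2\chi}\quad(\varepsilon\downarrow0),\qquad\quad y(t)\sim\frac1{(\kappa/2+2\chi)\,t}\quad(\lambda=1). \tag{4}$$

Now run $r$ replicas from independent initial states on the same tree. Let $S\subseteq[r]=\{1,\dots,r\}$ be the set of replicas with $\xi_o(t)=1$. Its law is invariant under permutations and under complementation. Call $S$ *mixed* if it is neither empty nor all of $[r]$. This has probability $q_r(t)$.

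Let $R^{(m)}_r$ be the probability that $m$ independent copies of $S$ are all mixed and have empty intersection, and put $R_r=R_r^{(2)}$. We often suppress $t$, and allow $t=\infty$.

**Lemma 1.** One has $q_r(t+1)=g(q_r(t))-D_r(t)$ with $D_r\ge0$. For every integer $M\ge2$,

$$D_r\le C(R_r+q_r^3),\qquad D_r\le 3^M\max_{2\le m\le M}R_r^{(m)}+\mathbb P(k>M). \tag{5}$$

If $\chi=0$, then

$$(\kappa-Cq_r)R_r\le D_r\le\kappa R_r+C\big(R_r^{(3)}+q_r^4\big). \tag{6}$$

Here $C$ depends only on a bound for $\mathbb Ek^4$.

*Proof.* The inputs of the root are mixed independently with probability $q_r$. Those that are not mixed take independent uniform values. So the restriction to the mixed inputs is non-constant with probability $g(q_r)$. Let $D_r$ be the probability that this happens and the output is nevertheless not mixed.

This event requires $m\ge2$ mixed inputs, and one of their $2^m$ joint patterns must be absent from all replicas. For $m$ given inputs and a given pattern, this has probability at most $R_r^{(m)}$, by complement invariance. Moreover, the probability of at least $j$ mixed inputs is at most $q_r^j\,\mathbb Ek^j$. This proves (5).

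Let $\chi=0$, and suppose exactly two inputs are mixed. A restriction depending on one variable gives a mixed output. For a restriction of AND type, the output fails to be mixed exactly when the exceptional pattern is absent. The other inputs are all unmixed with probability $(1-q_r)^{k-2}\in[1-kq_r,1]$. Summing over pairs, and bounding $m\ge3$ as before, gives (6). ∎

## 4. Loss of activity at AND gates

We now estimate $R_r$ in terms of $q_1=0,q_2,\dots,q_r$. Only the two invariances of $S$ are used. Put $w_j=\mathbb P(|S|=j)$ and $W_J=\mathbb P(1\le|S|\le J)$. For $1\le n\le r$,

$$\Delta_n:=\mathbb P(S\ne\emptyset,\ S\cap[n]=\emptyset)=\frac{q_r-q_n}2,\qquad R_r=\sum_{j=1}^{r-1}w_j\Delta_j. \tag{7}$$

A uniform $j$-element set avoids $[n]$ with probability between $1-jn/r$ and $e^{-jn/r}$. Hence, for $J<r$,

$$(1-Jn/r)\,W_J\le\Delta_n\le W_J+q_re^{-Jn/r}. \tag{8}$$

Also $q_r-q_{r-1}=2w_1/r$ and $w_1=w_{r-1}$. For $r\ge3$ we obtain

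$$0\le q_r-q_{r-1}\le\min(q_2,\,q_r/r),\qquad q_2\le q_r\le rq_2. \tag{9}$$

In particular $q_r/r$ is non-increasing for $r\ge2$.

**Lemma 2.** If $m,n\ge2$ and $r\ge n^{4m}$, then

$$R_r^{(m)}\le m\,q_r^{m-1}(q_r-q_n)+r^{-1/2}q_r^m.$$

*Proof.* Take $J=r^{1-1/(2m)}$. Then $Jn/r\le1/2$, so $W_J\le q_r-q_n$ by (8). This accounts for the case in which some set has size at most $J$.

Otherwise condition on the sizes. The size of the intersection has mean at least $r^{1/2}$. It is a sum of negatively correlated indicators, so its variance is at most its mean. Apply Chebyshev's inequality. ∎

The natural scale for $R_r$ is doubly logarithmic. Define

$$\ell_n=1+\log n,\qquad z_n=\log\ell_n,\qquad s_n=z_r-z_n .$$

The next lemma says that $R_r\approx(\pi^2/24)(dq/dz)^2$.

**Lemma 3.** For every $\eta>0$ there is $\theta\in(0,1/2)$ such that the following holds for all sufficiently large $r$, uniformly in the law of $S$, in $\beta>0$ and in $d\ge0$.

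(a) If $q_r\le r^2\beta$, and $q_r-q_n\ge\beta(s_n-\theta)$ for all $n\le r$ with $s_n\le1/\theta$, then

$$R_r\ge(1-\eta)\frac{\pi^2}{24}\beta^2.$$

(b) If $q_r-q_n\le d+\beta(s_n+\theta s_n^2)$ for all $n\le r$, then

$$R_r\le(1+\eta)\frac{\pi^2}{24}\beta^2+d\,(q_r+\beta z_r^2).$$

*Proof.* Put $\tilde s=-\log(1-e^{-s})$, so that $\int_0^\infty\tilde s\,ds=\pi^2/6$. Use

$$\psi(s)=\big(\min(s,\theta^{-1}-1)-\theta\big)_+\ \text{ in (a)},\qquad \psi(s)=s+\theta s^2\ \text{ in (b)}.$$

In both cases $\mathcal I_\theta=\int_0^\infty\psi(\tilde s)\,d\psi(s)$ tends to $\pi^2/6$ as $\theta\to0$, by dominated convergence. Fix a small $\theta$ and let $r\to\infty$. Summation by parts gives

$$\sum_{j<r}w_j\psi(s_j)=\sum_{J<r}W_J\,[\psi(s_J)-\psi(s_{J+1})]. \tag{10}$$

(a) The sequence $\Delta_n$ is non-increasing, and consecutive $s_n$ differ by less than one. So the hypothesis gives $\Delta_n\ge\beta\psi(s_n)/2$ for all $n\le r$. By (7), $R_r$ is at least $\beta/2$ times (10).

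Only terms with $\theta\le s_J\le1/\theta$ contribute. For these take $n=\lceil r\ell_r^2/J\rceil$. Then $n\le r$ and $s_n=\tilde s_J+o(1)$ uniformly, and (8) gives

$$W_J\ge\Delta_n-r^2\beta e^{-\ell_r^2}\ge\tfrac\beta2\big(\psi(\tilde s_J)-o(1)\big).$$

The resulting Riemann sum yields $R_r\ge\frac{\beta^2}4(\mathcal I_\theta-o(1))$.

(b) By (7), $R_r$ is at most $dq_r/2$ plus $\beta/2$ times (10). Put $\gamma=z_r/\ell_r$.

The terms of (10) with $s_J\le\sqrt\gamma$ have total weight at most $2\sqrt\gamma$. For them use $W_J\le q_r\le d+\beta\psi(z_r)$, which is the hypothesis at $n=1$.

For the other terms take $n=\lfloor r/(J\ell_r)\rfloor$. Since $1-e^{-s_J}\ge\sqrt\gamma/2$, we have $n\ge1$ and $e^{-s_n}\ge1-e^{-s_J}-\gamma$. Hence $s_n\le\tilde s_J+3\sqrt\gamma$, and (8) gives

$$W_J\le\frac{d+\beta\psi(\tilde s_J)+O(\beta z_r\sqrt\gamma)}{2(1-1/\ell_r)}.$$

The total weight in (10) is $\psi(z_r)\le2z_r^2$, and $z_r^3\sqrt\gamma\to0$. Because $\tilde s$ decreases with $s$,

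$$\sum_J\psi(\tilde s_J)[\psi(s_J)-\psi(s_{J+1})]\le\mathcal I_\theta.$$

Altogether $R_r\le\frac{\beta^2}4(\mathcal I_\theta+o(1))+d(q_r+\beta z_r^2)$. ∎

## 5. Calculation of the scaling function

In this section $\kappa,\chi,b$ denote the limiting values along an approach to criticality. At $t=\infty$, Lemma 1 reads

$$g(q_r)-q_r=D_r. \tag{11}$$

In the absence of XOR, Lemma 3 suggests that $q_r\approx F(z_r)$, where

$$\Gamma F'^2=\varepsilon F+bF^3,\qquad F(0)=0,\qquad \Gamma=\frac{\pi^2\kappa}{24}. \tag{12}$$

The lemniscate sine $\mathrm{sl}$ and its hyperbolic analogue $\mathrm{slh}$ are the inverse functions of $\int_0^x(1\mp v^4)^{-1/2}dv$. The first reaches $1$ at $L_-=1.3110\ldots$, and the second diverges at $L_+=1.8540\ldots$. Equation (12) is solved by

$$F(z)=\begin{cases}U\,\mathrm{sl}^2(\omega z),&b<0,\\ U\,\mathrm{slh}^2(\omega z),&b>0,\end{cases}\qquad U=\sqrt{\frac{\varepsilon}{|b|}},\qquad\omega=\frac{(\varepsilon|b|)^{1/4}}{\pi}\sqrt{\frac6\kappa}. \tag{13}$$

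**Theorem 1.** Consider an approach to criticality. Let $\varepsilon\to0$ and $T\to\infty$ at any relative rate, with $T=\infty$ allowed.

(i) If $\chi>0$, then $q_T\sim\varepsilon/\chi$.

Suppose instead that no ensemble of the family has XOR restrictions, that $\kappa>0$ and that $b\neq0$. Put $s=\omega\log\log T$.

(ii) If $b<0$, then $q_T\sim U\,\mathrm{sl}^2(\min(s,L_-))$.

(iii) If $b>0$, then $q_T\sim U\,\mathrm{slh}^2(s)$ when $\limsup s<L_+$. When $\liminf s>L_+$, one has $\liminf q_T\ge u_0$, where $u_0>0$ is the smallest positive fixed point of $g_0$.

In (ii) and (iii), if $s\to0$, then

$$\frac{q_T}{y}\sim\frac3{\pi^2}(\log\log T)^2. \tag{14}$$

*Proof.* We begin with (ii) and (iii). Fix $\eta\in(0,1/2)$ and $0<L<L_\pm$, with the sign of $b$. We use $F$ on $[0,L/\omega]$, where

$$F\asymp\varepsilon z^2,\qquad F'\asymp\varepsilon z,\qquad |F''|\le C\varepsilon.$$

For the lower bound with $b>0$, we use $F$ on the larger interval where $F\le v$, for a small constant $v$. In that case $F$ is convex. On all these intervals $F'^2\asymp\varepsilon F+F^3$.

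Take $\theta$ from Lemma 3. Call a quantity *negligible* if it can be made arbitrarily small by choosing first an integer $r_0$ large and $v$ small, and then $\varepsilon$ small. The constants $c,C$ do not depend on these choices. By (2) and (12),

$$q=(1+O(1/r_0))F(z)\quad\Longrightarrow\quad g(q)-q=(1+\text{negligible})\,\Gamma F'(z)^2. \tag{15}$$

**Upper bound.** Put $\Phi(z)=F((1+\eta)(z+r_0))$. We claim that $q_r\le\Phi(z_r)$ as long as the argument of $F$ is in the stated range. For $r\le r_0$ this follows from (4) and (9), since

$$q_r\le Cr_0\varepsilon\le c\,\varepsilon r_0^2\le\Phi(z_r).$$

Suppose $r>r_0$ is the first violation, and put $\beta=\Phi'(z_r)\ge c\varepsilon r_0$. By (9), $q_r=(1+O(1/r))\Phi(z_r)$ and $q_r\le r^2\beta$. For $s_n\le1/\theta$, minimality of $r$ gives

$$q_r-q_n\ge\Phi(z_r)-\Phi(z_n)\ge\beta s_n-C\varepsilon s_n^2\ge\beta(s_n-\theta).$$

By Lemma 3(a) and (6), $D_r/(\Gamma\beta^2)$ is at least $1-\eta$, up to a negligible error. By (11) and (15) it equals $(1+\eta)^{-2}$, up to a negligible error. This is a contradiction.

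**Lower bound.** Put $\Phi(z)=F((1-\eta)(z-z_{r_0})_+)$. Suppose $r$ is the first index in the stated range with $q_r<\Phi(z_r)$. Then $r>r_0$ and $\Phi(z_r)>y\ge c\varepsilon$. So $\beta=\Phi'(z_r)$ satisfies $\beta\le C\Phi(z_r)$. We have

$$q_r-q_n\le\Phi(z_r)-\Phi(z_n)\le\beta(s_n+\theta s_n^2)\qquad(n\le r). \tag{16}$$

For $b>0$, the second inequality follows from convexity. For $b<0$, it follows from Taylor's formula if $z_r-z_{r_0}\ge C'/\theta$ with $C'$ large. If $z_r-z_{r_0}<C'/\theta$, then $\Phi$ is convex up to $z_r$ for small $\varepsilon$, and it follows again.

Since $q_r\ge q_{r-1}\ge\Phi(z_{r-1})$, we also get $q_r=(1+O(1/r))\Phi(z_r)$. In particular $q_r^3\le C\beta^2$. Lemma 2 with $n=\lfloor r^{1/12}\rfloor$, together with (16), gives

$$R_r^{(3)}+q_r^4\le Cq_r^2\beta+r^{-1/2}q_r^3+q_r^4\le C\big(q_r^{1/2}+r_0^{-1/2}\big)\beta^2.$$

By Lemma 3(b) and (6), $D_r/(\Gamma\beta^2)$ is at most $1+\eta$. By (11) and (15) it equals $(1-\eta)^{-2}$. Both statements hold up to negligible errors, so again we have a contradiction.

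As $\eta$ and $L$ were arbitrary, $q_T\sim F(\log\log T)$ whenever $\limsup s<L_\pm$. Formula (14) follows from $F(z)\sim\varepsilon z^2/(4\Gamma)$ for $\omega z\to0$, and from $y\sim2\varepsilon/\kappa$.

**Saturation for $b<0$.** By (11), $q_r$ never lies where $g(u)<u$. For small $\varepsilon$, this excludes the interval $[(1+\eta)U,(1+2\eta)U]$. The increments of $q_r$ are at most $y=o(U)$, so the interval cannot be crossed. Hence $q_\infty\le(1+o(1))U$. Monotonicity in $T$ and the lower bound with $L\uparrow L_-$ complete (ii).

**Thawing for $b>0$.** The lower bound gives an index $n$, tending to infinity as $\varepsilon\to0$, with

$$q_n\ge v/2,\qquad z_n\le z_{r_0}+\frac{L_+}{(1-\eta)\omega}.$$

Fix $u_1<u_0$. For small $\varepsilon$, $g(u)-u\ge c_1>0$ on $[v/2,u_1]$. Choose $M$ with $\mathbb P(k>M)\le c_1/2$, and put $r=n^{4M}$. If $q_r\le u_1$, then (5), (11) and Lemma 2 give

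$$c_1/2\le3^M\big(M(q_r-q_n)+r^{-1/2}\big).$$

So each replacement $n\to n^{4M}$ raises $q_n$ by a fixed amount, until it exceeds $u_1$. Each replacement raises $z_n$ by at most $\log 4M$. The total increase of $z_n$ is therefore bounded, hence $o(1/\omega)$. This proves (iii).

**The case $\chi>0$.** Now $g(u)<u$ between $(1+\eta)\varepsilon/\chi$ and a fixed positive constant. The saturation argument gives $q_\infty\le(1+\eta)\varepsilon/\chi$.

Conversely, let $r=n^8$ and suppose $q_r\le(1-\eta)\varepsilon/\chi$. By (2), (5), (11) and Lemma 2,

$$\tfrac\eta2\,\varepsilon q_r\le D_r\le Cq_r\big(q_r-q_n+r^{-1/2}q_r+q_r^2\big).$$

Thus $q_r-q_n\ge c\eta\varepsilon$ for $n\ge n_0(\eta)$ and small $\varepsilon$. Starting from $n_0$, a number of replacements $n\to n^8$ bounded independently of $\varepsilon$ brings $q_n$ above $(1-\eta)\varepsilon/\chi$. This proves (i). ∎

## 6. Freezing at the critical point

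At $\lambda=1$ the Hamming distance decays like $1/t$. In the critical two-input Kauffman model, so does the fraction of sites that have not yet frozen. Indeed, the argument of Lemma 1 gives $A(t+1,\infty)\le g(A(t,\infty))$, and there $g(u)=u-u^2/8$. Without XOR, the ratio of the two quantities diverges.

**Theorem 2.** Let $\rho$ be symmetric with $\mathbb Ek^4<\infty$, $\lambda=1$, $\chi=0$ and $\kappa>0$. As $t,T\to\infty$,

$$A(t,T)\sim\frac3{\pi^2}\,y(t)\,\big(\log\log\min(t,T)\big)^2.$$

This includes $T=\infty$, so the fraction of sites that ever flip after time $t$ is

$$A(t,\infty)\sim\frac6{\pi^2\kappa}\,\frac{(\log\log t)^2}{t}. \tag{17}$$

*Proof.* Keep $\Gamma=\pi^2\kappa/24$, and put

$$G_n=(z_n+r_0)^2,\qquad H_n=(z_n-z_{r_0})_+^2.$$

**One time step.** For $\eta\in(0,1/4]$, large $r_0$ and small $\delta>0$, the following implications hold for all $t\ge1$.

(U) If $1/(8\Gamma t)\le a\le\delta/G_r^2$, and $q_n(t)\le aG_n$ for all $n\le r$, then

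$$q_n(t+1)\le a\big(1-4(1-2\eta)\Gamma a\big)G_n\qquad(n\le r).$$

(L) If $az_r^3\le\delta$, $q_r(t)^2\le\delta a$, and $q_n(t)\ge aH_n$ for all $n\le r$, then

$$q_n(t+1)\ge a\big(1-4(1+2\eta)\Gamma a\big)H_n\qquad(n\le r).$$

The hypotheses pass to smaller $r$, so it suffices to treat $n=r$.

In (U), for $r\le r_0$ we have $q_r(t+1)\le r_0y(t)\le ar_0^2/2$ by (4), which suffices. Let $r>r_0$ and put $\beta=2a\sqrt{G_r}$. By (2),

$$g(q_r)-q_r\le Cq_r^3\le C\delta a^2G_r.$$

If $q_r\le aG_r-\theta\beta/2$, the claim follows from $D_r\ge0$, because $a^2G_r\le\delta\beta$. Otherwise, for $s_n\le1/\theta$ and $r_0\ge\theta^{-3}$,

$$q_r-q_n\ge\beta s_n-as_n^2-\theta\beta/2\ge\beta(s_n-\theta).$$

Also $q_r\le aG_r\le r^2\beta$. Lemma 3(a) and (6) give $D_r\ge4(1-\eta)(1-C\delta)\Gamma a^2G_r$, which proves (U).

In (L) we may assume $r>r_0$. Put $\beta=2a\sqrt{H_r}$ and $d=q_r-aH_r\ge0$. Convexity gives $q_r-q_n\le d+\beta s_n$. By (2) and Lemma 1, $q_r(t+1)\ge q_r-\kappa R_r-Cq_r^3$, and $q_r^3\le\delta a(d+aH_r)$. Lemma 3(b) then yields

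$$q_r(t+1)\ge aH_r\big(1-4(1+\eta)\Gamma a-C\delta a\big)+d\big(1-C\delta a-\kappa q_r-2\kappa az_r^3\big).$$

The last bracket is positive, which proves (L).

In iterating these bounds we use that the map $a\mapsto a(1-\nu a)$ increases $1/a$ by $\nu/(1-\nu a)$.

**A preliminary bound.** Take $\eta=1/4$ and $t_j=2^jt_0$, with $t_0$ large. We claim that

$$q_n(t_j)\le\frac{G_n}{\Gamma t_j}\qquad(n\le8^jr_0).$$

For $j=0$ this follows from (4) and (9). Suppose it holds for $j$. Since $q_n/n$ is non-increasing, it extends to $n\le8^{j+1}r_0$ with coefficient $a=8/(\Gamma t_j)$.

Apply (U) for $t_j$ steps. Each step increases $1/a$ by between $2\Gamma$ and $4\Gamma$, so $a\ge1/(8\Gamma t)$ throughout. The condition $aG_r^2\le\delta$ holds for all $j$ if $t_0$ is large. At the end $a\le1/(2\Gamma t_j)$, which is the claim for $j+1$.

Including the intermediate times, we have for large $t$

$$q_n(t)\le CG_n/t\qquad(n\le t^{5/2}). \tag{18}$$

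**The sharp constant.** Fix any $\eta\in(0,1/4]$. Let $t$ be large, and put $t'=\lceil t^{9/10}\rceil$ and $r=t^2$.

By (18), we can start (U) at time $t'$ with $a=C/t'$, taking $C\ge1/\Gamma$. By (9), we can start (L) at time $t'$ with $a=y(t')/z_r^2$. The hypotheses of (U) persist until time $t$, since $1/a$ grows by at most $8\Gamma$ per step. Those of (L) persist because $a\ge c/t$, while $q_r^2=o(1/t)$ by (18).

At time $t$, the two coefficients satisfy $1/a\sim4(1\mp2\eta)\Gamma t$. Letting $\eta\to0$ gives

$$q_n(t)\sim\frac{z_n^2}{4\Gamma t}\qquad(n,t\to\infty,\ n\le t^2). \tag{19}$$

**From replicas to time windows.** Hölder's inequality and the martingale property give

$$\mathbb E\prod_{s=t}^{t+T-1}p_s\le\mathbb E\,p_{t+T}^T,$$

and likewise for $1-p_s$. Hence $A(t,T)\ge q_T(t+T)$.

Conversely, let $\alpha=\min(p_t,1-p_t)$. Given $\mathcal F_t$, each $\xi_o(s)$ with $s\ge t$ takes the less likely value with probability $\alpha$. So $A(t,T)\le\mathbb E\min(1,T\alpha)$. The function $1-\alpha^r-(1-\alpha)^r$ vanishes at $0$, and is increasing and concave on $[0,1/2]$. Comparing with its value at $1/T$ gives, for $T\ge2$,

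$$(1-2^{-r}-e^{-r/T})\,A(t,T)\le q_r(t). \tag{20}$$

For the lower bound in the theorem, shorten the window to $\lceil\min(t,T)^{1/2}\rceil$ and use (19). For the upper bound with $T\le t$, take $r=T^2$ in (20).

Finally, put $T_0=t$ and $T_{j+1}=\lceil T_j^{3/2}\rceil$. Then $A(t,\infty)\le\sum_jA(T_j,T_{j+1})$. Apply (20) with $r=T_j^2$, and then (19). The terms with $j\ge1$ sum to $o(1/t)$, and the term $j=0$ gives the upper bound in (17). This also covers $T\ge t$. Since $1/(4\Gamma t)\sim3y(t)/\pi^2$, the proof is complete. ∎

## 7. Explicit results for RTN

Let $X_u$ be the difference of two independent Poisson variables with means $K(1+u)/2$ and $K(1-u)/2$. Leave each input of (1) free with probability $u$. The largest and smallest attainable input sums are then distributed as $X_u$ and $X_{-u}$, so

$$g(u)=\mathbb P(X_u\ge h)-\mathbb P(X_{-u}\ge h). \tag{21}$$

For bounded $\phi$ one has $\frac d{du}\mathbb E\phi(X_u)=\frac K2\mathbb E[\phi(X_u+1)-\phi(X_u-1)]$. Write $B_j=e^{-K}(I_{j-1}(K)+I_j(K))$, where the $I_j$ are modified Bessel functions. A pair of inputs has a restriction of AND type exactly when the remaining sum lies in $[h-2,h+1]$. We obtain

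$$\lambda=KB_h,\qquad\kappa=\frac{K^2}2(B_{h-1}+B_{h+1}),\qquad b=\frac{K^3}{24}(B_{h-2}-2B_h+B_{h+2}). \tag{22}$$

**Zero threshold.** For $h=0$, with $x=\sqrt{1-u^2}$,

$$g'(u)=Ke^{-K}\big(I_0(Kx)+I_1(Kx)/x\big).$$

Hence $g$ is strictly concave on $[0,1]$, and $b=-K^2e^{-K}(I_1(K)+I_2(K))/6<0$. Also $d\lambda/dK=e^{-K}I_0(K)>0$. The equation $\lambda=1$ gives the value $K_c=1.8494\ldots$ of [5], at which

$$d\lambda/dK\approx0.3235,\qquad\kappa\approx1.448,\qquad b\approx-0.1743.$$

Theorem 1(ii) now gives the law stated in the introduction. Theorem 2 gives (17) with prefactor $6/(\pi^2\kappa)\approx0.420$.

The ratio $q_T/q_\infty$ is the probability that a non-frozen site flips within $T$ steps. So, as $K\downarrow K_c$, $\omega$ times the double logarithm of its waiting time converges in law. The limiting distribution function is $\mathrm{sl}^2$ on $[0,L_-]$.

The non-frozen fraction is also determined for every $K$. By (5) and Lemma 2, $D_r\to0$ as $r\to\infty$, so $g(q_\infty)=q_\infty$. By (9), $q_\infty>0$ exactly when $y>0$. Thus $q_\infty=0$ for $K\le K_c$, and $q_\infty$ is the unique positive fixed point of (21) for $K>K_c$.

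**Higher thresholds.** For $h=4$, numerical evaluation of (22) gives $K_c\approx7.77$ and $b\approx0.6$. This is case (iii). The Hamming distance grows continuously from zero, while the non-frozen fraction jumps.

## 8. Discussion

The Hamming distance has the same exponents (4) in all three cases of Theorem 1, so it cannot distinguish them. Long windows do. Without XOR, most active sites in a nearly critical network flip extremely rarely, and the amplitude $3/\pi^2$ in (14) is independent of the rules and the degree distribution. For any fixed window, $y\le q_T\le Ty$, so the observed exponent is $1$ rather than $1/2$. The runs of length $20000$ in [5] reach only $\log\log T\approx2.3$.

The results offer an explanation for the correlation maximum found in [5]. In our order of limits, the time-averaged correlation of two random sites has modulus $|mm'|$, where $m,m'$ are independent copies of $2p-1$. Since $y=\mathbb E(1-m^2)/2$,

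$$1-\mathbb E\big[\,|mm'|\ \big|\ |mm'|<1\big]=\frac{1-(\mathbb E|m|)^2}{1-(1-q_\infty)^2}\asymp\frac y{q_\infty}.$$

For the RTN of [5], this is of order $(K-K_c)^{1/2}$. The mean absolute correlation of pairs that are not perfectly correlated therefore tends to one as $K\downarrow K_c$, because the active sites are themselves almost constant. In case (i) it stays bounded away from one.

All our statements take $N\to\infty$ first. They do not describe the attractors of a finite network, and they neither prove nor contradict the $N^{2/3}$ law proposed in [8]. Equation (17) suggests looking for a slowly diverging correction to that law. The off-critical behavior in the degenerate case $\chi=b=0$ remains open, as do the scale-free in-degree distributions considered in [5], which violate our moment assumption.
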